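# Sample sizes for probabilities of causation in general causal diagrams: a complete graphical classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds on probabilities of causation (PoCs) can be computed for any causal diagram with discrete observed variables. Sample size formulas, however, have been developed for bounds that are minima or maxima of linear or linear-fractional terms. We determine the worst-case sample size for every diagram with latent variables. Each diagram $G$ has an index $\kappa(G)\in\{1,2,\dots,\infty\}$, computable in polynomial time. If the index is finite, order $\varepsilon^{-2\kappa(G)}\log(1/\alpha)$ samples estimate any sharp bound with margin of error $\varepsilon$ and confidence $1-\alpha$, and some bounds need this many. If it is infinite, some bounds cannot be estimated to a fixed margin with any number of samples, even when all observed probabilities are bounded away from zero. Every value of the index occurs. The infinite case already arises for the probability of necessity and sufficiency in a diagram with three binary variables.

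## 1 Introduction

Probabilities of causation measure how often an outcome is due to a treatment. They are used to attribute harm and to select individuals for an intervention (Pearl, 1999; Dawid et al., 2017; Li and Pearl, 2019). They involve several potential outcomes of one individual, so data usually confine them only to a range.

Tian and Pearl (2000) found this range for a binary treatment and outcome, using the linear programs of Balke and Pearl (1994). Li and Pearl (2024) treated multivalued variables, and Mueller et al. (2022) showed that a causal diagram can narrow the range. Zhang et al. (2022) and Duarte et al. (2024) expressed the sharp bounds for an arbitrary diagram as polynomial programs.

Planning a study also requires knowing how many samples these bounds take. Li et al. (2022) gave a sufficient number for the Tian–Pearl bounds. Cheng et al. (2026) reduced it with the delta method, and covered all bounds that are finite minima or maxima of linear or linear-fractional terms. Their sample sizes have order $\varepsilon^{-2}$. Bounds that use a diagram with several independent confounders need not have this form.

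The closest work on general diagrams concerns computation. Sachs et al. (2023) and Bellot (2026b) give graphical conditions under which bounds come from linear programs. Duarte (2026) develops inference for bounds and notes that the argument does not cover arbitrary polynomial programs. Discontinuity of identifiable effects is studied by Tan et al. (2024) and Bellot (2026a). That phenomenon disappears for discrete variables with probabilities bounded away from zero, whereas the one found here does not. To our knowledge, no earlier result says which diagrams admit a finite sample size, or how it grows.

We answer both questions. The contributions are:

- We define an index $\kappa(G)$ through two graphical patterns. When it is finite, $O(\varepsilon^{-2\kappa(G)}\log(1/\alpha))$ samples suffice for all PoC bounds at once (Theorem 1 and Corollary 1).
- We prove a matching lower bound, valid for all estimators, in every diagram of finite index (Theorem 2).
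- We show that in every diagram of infinite index, some sharp bound has no finite sample size (Theorem 3).

When each confounder has two children, the only worst-case orders are $\varepsilon^{-2}$, $\varepsilon^{-4}$ and $\infty$ (Corollary 3).

## 2 Preliminaries

A causal diagram $G$ is a directed acyclic graph on observed variables $V$, together with independent latent variables that have no parents. We identify a latent with its set of children. As in Evans (2016), a latent contained in another can be absorbed into it. We therefore assume that the family $\mathcal L$ of latents covers $V$ and that no member contains another. Independent noise can be appended to any latent.

For $W\in V$, let $\mathrm{pa}(W)$ be its observed parents, $\mathrm{la}(W)$ its latent parents, and $\mathrm{Pa}(W)=\mathrm{pa}(W)\cup\mathrm{la}(W)$. Applied to a set, these symbols denote unions. The *common parents* of a nonempty set $S$ are
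$$\mathrm{cp}(S)=\bigcap_{A\in S}\mathrm{Pa}(A).$$
A latent $F$ lies in $\mathrm{cp}(S)$ exactly when $S\subseteq F$.

Observed variables have finite state spaces, and latents take values in standard Borel spaces. In a structural causal model, the latents $\mathrm{la}(W)$ determine the *type* $r_W$, which is the map from values of $\mathrm{pa}(W)$ to the value of $W$. The law of $r=(r_W)_{W\in V}$ determines all counterfactual probabilities.

**Definition 1 (Probability of causation).** A PoC is a quantity $Q=P(r\in E)$ for a fixed set $E$.

This includes $\mathrm{PNS}=P(Y_x=y,\,Y_{x'}=y')$ and its multivalued versions.

**Definition 2 (Data).** Let $T\subseteq V$ be the set of manipulable variables. Under an intervention $t$ on $T$, every equation reads $t_X$ in place of $X\in T$, and the value returned by every equation is recorded. The data are the probabilities
$$\theta_t(o)=P\big(r_W(v_{\mathrm{pa}(W)})=o_W\text{ for all }W\in V\big),\tag{1}$$
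where $v$ equals $t$ on $T$ and $o$ elsewhere. We call $(t,o)$ a *cell*.

These are the single-world distributions of Richardson and Robins (2013). The choice $T=\emptyset$ gives observational data. The choice $T=V$ is the Observe&Do scheme of Ansanelli et al. (2024).

If the variables in $T$ are binary, $\theta$ is equivalent to observational data together with ordinary experiments on subsets of $T$. Indeed, $do(t_{T'})$ gives the sum of $\theta_t(o)$ over $o_{T'}$ when $o=t$ on $T\setminus T'$, and inclusion–exclusion inverts this map. Our results then hold for either form of sampling. For one binary treatment this is the design of Cheng et al. (2026).

Let $U_Q(\theta)$ be the supremum of $Q$ over models of $G$ with data $\theta$. Lower bounds are obtained by complementing $E$. Some positivity is needed, since without it even $P(y\mid x)$ has no finite sample size. Let $\Theta_\eta$ be the set of data generated by $G$ in which every cell has probability either $0$ or at least $\eta$.

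**Definition 3 (Sample size).** A *problem* on $G$ is a choice of state spaces, $T$, $Q$ and $\eta>0$. Its sample size $N(\varepsilon,\alpha)$ is the least $n$ for which some estimator $\widehat U$, given $n$ independent samples from each $\theta_t$, satisfies
$$P_\theta\big(|\widehat U-U_Q(\theta)|\le\varepsilon\big)\ge1-\alpha\qquad\text{for all }\theta\in\Theta_\eta .$$

Throughout, $\alpha\le1/8$ and $\varepsilon\le1$. We write $\|\cdot\|$ for the maximum norm and TV for total variation distance. Constants may depend on the problem. We use four standard facts.

**(F1)** If $\theta,\theta'\in\Theta_\eta$, $\|\theta-\theta'\|\le\delta<\eta$ and $|U_Q(\theta)-U_Q(\theta')|>2\varepsilon$, then $N(\varepsilon,\alpha)\ge c\,\delta^{-2}\log(1/\alpha)$. Indeed, the supports agree, so the samples have Kullback–Leibler divergence $\mathrm{KL}\le Cn\delta^2$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

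**(F2)** Let $f$ and $g$ be functions of the latents in $\Lambda$ and $\Lambda'$ respectively, with $P(f\ne g)\le\delta$. Then $f$ agrees with a function of $\Lambda\cap\Lambda'$ except with probability at most $\delta$. To see this, freeze the latents outside $\Lambda$ in $g$ at a suitable value.

**(F3)** (Hoffman, 1952) For every matrix $H$ there is a constant $C$ with the following property. For any probability vectors $\lambda,\mu$, some probability vector $\lambda'$ satisfies $H\lambda'=H\mu$ and $\|\lambda'-\lambda\|\le C\|H\lambda-H\mu\|$.

**(F4)** (Dilworth, 1950) A finite family of sets with no $k+1$ pairwise incomparable members can be partitioned into at most $k$ chains under inclusion.

## 3 Main Results

### 3.1 The index of a diagram

Let $F,F'$ be distinct latents with $J=F\cap F'\neq\emptyset$. Put
$$K(F,F')=J\cup\{W\in F\cup F':\ \mathrm{Pa}(W)\not\subseteq\mathrm{cp}(J)\}.$$
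Define $Z(F,F')$ by starting from the symmetric difference $F\triangle F'$ and repeatedly adding any $A\in J$ that lacks a latent parent of some variable already included.

**Definition 4 (Fork).** The pair $\{F,F'\}$ is a *fork* if no latent contains $K(F,F')$. A fork is *active* if some variable in $Z(F,F')$ has an observed parent.

**Definition 5 (Star).** For $k\ge2$, a *$k$-star* consists of a latent $F_0$, nonempty sets $S_1,\dots,S_k\subseteq F_0$, and variables $W_1,\dots,W_k$, each with an observed parent, such that
$$\mathrm{Pa}(W_j)\subseteq\mathrm{cp}(S_j),\qquad \mathrm{la}(W_j)\cap\mathrm{cp}(S_i)=\emptyset\quad(i\ne j).$$

**Definition 6 (Index).** If $G$ has an active fork, $\kappa(G)=\infty$. Otherwise $\kappa(G)$ is the largest $k$ for which $G$ has a $k$-star, and $\kappa(G)=1$ if there is none.

The simplest active fork is $Y\leftrightarrow X\leftrightarrow W$ with $X\to Y$ and $X\to W$. The simplest 2-star is $W_1\leftrightarrow A_1\leftrightarrow A_2\leftrightarrow W_2$ with a treatment pointing to all four variables.

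### 3.2 Sufficient sample sizes

We first show that inactive forks can be removed. Call a family $\Lambda\subseteq\mathcal L$ *inert* if every variable that belongs to some but not all of its members has all its parents in $\Lambda$.

**Lemma 1.** *If $G$ has no active fork, then every fork is contained in an inert family.*

*Proof.* Call $\mathcal E\subseteq\mathcal L$ *closed* if $\mathrm{Pa}(Z(F,F'))\subseteq\mathcal E$ for every fork $\{F,F'\}\subseteq\mathcal E$. By hypothesis $\mathcal L$ is closed. Let $\mathcal E$ be a minimal closed family containing the given fork, and put $I=\{X:\mathrm{Pa}(X)\not\subseteq\mathcal E\}$. We claim:

> For every fork $\{F_1,F_2\}\subseteq\mathcal E$, with $Z=Z(F_1,F_2)$, all latents in $\mathrm{la}(Z)$ have the same intersection with $I$.

Note that $F_1,F_2\in\mathrm{la}(Z)$. Given the claim, the members of $\mathcal E$ that meet $I$ in the same set as the given fork form a closed family. By minimality this family is $\mathcal E$, which means that $\mathcal E$ is inert.

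To prove the claim, observe that a variable in $I\cap(F_1\cup F_2)$ lies outside $Z$, so it belongs to every latent in $\mathrm{la}(Z)$. It remains to exclude a variable $X\in I\setminus(F_1\cup F_2)$ that shares a latent with some $B\in Z$. Suppose there is one, and let $\mathcal N$ be the set of variables that share a latent with $X$.

Let $F\in\{F_1,F_2\}$ contain $B$. Among the latents containing $X$ and $B$, all of which lie in $\mathcal E$, choose $H$ with $H\cap F$ maximal under inclusion. Since $X\in I\cap(H\triangle F)$ and $\mathcal E$ is closed, $\{H,F\}$ is not a fork. Also $X\in K(H,F)$, because $\mathrm{cp}(H\cap F)\subseteq\mathrm{Pa}(B)\subseteq\mathcal E$.

A latent containing $K(H,F)$ thus contains $X$ and $H\cap F$. By maximality, $K(H,F)$ misses $F\setminus H$. So every $W\in F\setminus H$ has $\mathrm{Pa}(W)\subseteq\mathrm{cp}(H\cap F)$. Any latent containing such a $W$ contains $H\cap F$, and by maximality it does not contain $X$. Hence
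$$H\cap F=F\cap\mathcal N,\qquad \mathrm{Pa}(F\setminus\mathcal N)\subseteq\mathrm{cp}(F\cap\mathcal N).\tag{2}$$

Assume $B\in F_1$ and take $H$ as in (2). Put $S=F_1\cap\mathcal N$ and $J=F_1\cap F_2$.

Suppose first that $J\subseteq S$. By (2), $K(F_1,F_2)$ misses $F_1\setminus S$, so it lies in $H\cup F_2$. Since $H\cap F_2\supseteq J$, it lies in $K(H,F_2)$. But $\{H,F_2\}$ is not a fork, as $X\in H\triangle F_2$. So some latent contains $K(F_1,F_2)$, a contradiction.

Otherwise take $W\in J\setminus S$. By (2), $S\subseteq F_2$. In particular $B\in F_2$, and (2) for $F_2$ gives $F_2\cap\mathcal N\subseteq F_1$. Thus $F_2\cap\mathcal N=S$, and every member of $S$ has all the parents of $(F_1\cup F_2)\setminus S$. No member of $S$ is then ever added to $Z$. This contradicts $B\in S\cap Z$. ∎

**Lemma 2.** *If $G$ has no active fork, there is a diagram $G'$ with the same directed edges, no fork, and $\kappa(G')\le\kappa(G)$. For all data generated by $G$, the compatible laws of $r$ are the same under $G$ and $G'$.*

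*Proof.* Single latents are inert, and so is the union of two intersecting inert families. The maximal inert families therefore partition $\mathcal L$. Obtain $G'$ by merging each class into one latent.

Call a variable *inner* if it belongs to some but not all members of a class. An inner variable has no parent outside that class. Every other variable has whole classes as parents. It follows that no merged latent contains another.

Take two merged latents that intersect, and representatives $F,F'$ of their classes. Their intersection is $F\cap F'$ and their set $K$ is $K(F,F')$, since these sets contain no inner variables. By Lemma 1, $\{F,F'\}$ is not a fork. So $G'$ has no fork. All variables in a star have observed parents and hence are not inner. A star of $G'$ therefore gives a star of $G$ of the same size.

Every model of $G$ is a model of $G'$. Conversely, let a model $M'$ of $G'$ have the same data as a model $M$ of $G$. The inner variables of a class have the same joint law in both, because it is a marginal of the data. Generate them as in $M$. The other children of the class can compute these values. Using noise appended to one latent of the class, they draw the merged latent from its conditional law in $M'$ given the inner values. They then follow their equations in $M'$. This model of $G$ has the same law of $r$ as $M'$. ∎

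A diagram without forks has a tree structure. The proof adapts ear removal for acyclic hypergraphs (Beeri et al., 1983). Parent-inclusion conditions like (b) below also appear in the reductions of Evans (2016).

**Lemma 3.** *Let $G$ have no fork. Its latents $F_j$ can be arranged in a rooted forest and split as $F_j=R_j\sqcup S_j$, where the $R_j$ partition $V$ and $S_j=\emptyset$ exactly at the roots. Let $C_j$ be the union of the $R_i$ over the subtree of $j$. Then:*

*(a) $\mathrm{la}(C_j)$ is the set of latents in this subtree, and each of them is contained in $C_j\cup S_j$.*

*(b) $C_j\cap S_j=\emptyset$, and $\mathrm{Pa}(C_j)\subseteq\mathrm{cp}(S_j)$ unless $j$ is a root.*

*(c) The nodes $i$ directly below $j$ with $\mathrm{pa}(C_i)\ne\emptyset$ can be partitioned into at most $\kappa(G)$ chains under inclusion of the sets $S_i$.*

*Proof.* We list the latents one at a time. We maintain the property that, for intersecting unlisted $F,F'$, some unlisted latent contains $K(F,F')$. If no two unlisted latents intersect, list them in any order.

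Otherwise choose unlisted $F,F'$ with $J=F\cap F'$ maximal, and an unlisted $F''\supseteq K(F,F')$. We may assume $F''\ne F$. By maximality $F\cap F''=J$, so $\mathrm{Pa}(F\setminus J)\subseteq\mathrm{cp}(J)$. Any other unlisted latent meeting $F\setminus J$ would then contain $J$, contradicting maximality. List $F$ next. The property persists, because a set $K(H,H')\subseteq F$, for unlisted $H,H'\neq F$, lies in $J\subseteq F'$.

In the resulting order put $S_i=F_i\cap\bigcup_{j>i}F_j$ and $R_i=F_i\setminus S_i$. Thus $R_i$ is the nonempty set of variables whose last latent is $F_i$. If $S_i\ne\emptyset$, then $\mathrm{Pa}(R_i)\subseteq\mathrm{cp}(S_i)$ and $S_i$ lies in a later latent. Place $i$ directly below the largest $j$ with $S_i\subseteq F_j$. Then $S_i$ meets $R_j$, since otherwise $S_i\subseteq S_j$ would lie in a still later latent.

A member of $F_i$ either lies in $R_i$ or belongs to the latent directly above. Iterating this gives (a). The variables of $S_j$ have their last latent after $F_j$, so $C_j\cap S_j=\emptyset$. For $i$ directly below $j$, pick $A\in S_i\cap R_j$. By induction $\mathrm{Pa}(C_i)\subseteq\mathrm{Pa}(A)$, so $\mathrm{Pa}(C_j)=\mathrm{Pa}(R_j)$. This gives (b).

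For (c), suppose that $k\ge2$ of the sets $S_i$ are pairwise incomparable. Pick $W_i\in C_i$ with an observed parent. A latent of $W_i$ meets $F_j$ only within $S_i$, so it contains none of the other sets. With (b), this gives a $k$-star with $F_0=F_j$. Now apply (F4). ∎

The exponent in the sample size comes from the next lemma.

**Lemma 4.** *Let $\lambda=\lambda_0\otimes\cdots\otimes\lambda_k$, $k\ge1$, be a product distribution on a finite set $\Omega$. Let $\lambda'$ be a distribution with $\lambda'\ge\lambda-\delta$ pointwise. Then there are jointly distributed $s\sim\lambda_0$, $s'$, and random distributions $\lambda'_1,\dots,\lambda'_k$ such that*
$$\lambda'=E\big[\mathbf 1_{s'}\otimes\lambda'_1\otimes\cdots\otimes\lambda'_k\big],\qquad P(s\ne s')+\sum_{c=1}^kE\,\mathrm{TV}(\lambda_c,\lambda'_c)\le(k+2)|\Omega|\,\delta^{1/k}.$$

*Proof.* Draw $s\sim\lambda_0$. For each $\omega=(s,\omega_1,\dots,\omega_k)$ with $\lambda(\omega)>0$, choose $c\ge1$ minimizing $p=\lambda_c(\omega_c)$. With probability $\min\{1,\delta/\lambda(\omega)\}$, delete $\omega_c$ from the $c$-th factor. Let $D_c$ be the set deleted from that factor. Since $\lambda_0(s)p\le(\lambda_0(s)p^k)^{1/k}\le\lambda(\omega)^{1/k}$,
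$$E\sum_c\lambda_c(D_c)\le\sum_\omega\lambda(\omega)^{1/k}\min\{1,\delta/\lambda(\omega)\}\le|\Omega|\delta^{1/k}.$$

Accept with probability $\prod_c(1-\lambda_c(D_c))$. On acceptance, put $s'=s$ and let $\lambda'_c$ be $\lambda_c$ conditioned on avoiding $D_c$. Acceptance contributes at most $(\lambda(\omega)-\delta)_+\le\lambda'(\omega)$ to each $\omega$.

On rejection, draw a point from the normalized remainder of $\lambda'$. Let $s'$ be its first coordinate and the $\lambda'_c$ be point masses at the others. Rejection has probability at most $E\sum_c\lambda_c(D_c)$, which gives the bound. ∎

**Theorem 1.** *Let $\kappa=\kappa(G)<\infty$, and fix the state spaces, $T$ and $\eta$. There is a constant $C$ with the following property. For all $\theta,\theta'\in\Theta_\eta$ and every model with data $\theta$, some model with data $\theta'$ has a law of $r$ within TV distance $C\|\theta-\theta'\|^{1/\kappa}$. In particular, for every PoC,*
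$$|U_Q(\theta)-U_Q(\theta')|\le C\|\theta-\theta'\|^{1/\kappa}.$$

*Proof.* By Lemma 2 we may assume that $G$ has no fork, and we use the forest of Lemma 3. Let $M,M'$ have data $\theta,\theta'$. We may assume $\delta=\|\theta-\theta'\|<\eta$, so the same cells are positive in both.

*Step 1: the data of a subtree.* A *context* of $C_j$ is a pair $\gamma=(v_{\mathrm{pa}(C_j)},o_{C_j})$ arising from a positive cell as in (1). Let $I_\gamma$ be the set of joint types of $C_j$ with $r_W(v_{\mathrm{pa}(W)})=o_W$ for all $W\in C_j$. Let $q_j(\gamma)$ and $q_j'(\gamma)$ be its probabilities in $M$ and $M'$. Both are at least $\eta$.

By Lemma 3(b) and acyclicity, no member of $S_j$ is an ancestor of $C_j$. So $C_j$ shares no latent with its other ancestors. Order $C_j$ and its ancestors topologically. As in Tian and Pearl (2002), independence gives
$$q_j(\gamma)=\prod_{W\in C_j}\theta_t(o_W\mid\text{the values of the variables preceding }W).$$
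All denominators are at least $\eta$, so $|q_j-q'_j|=O(\delta)$.

We prove by induction up the forest that $C_j$ has a mechanism whose context probabilities are $q'_j$, and whose type law is within $O(\delta^{1/\kappa})$ of that in $M$. This suffices. Different trees use different latents, so the combined model agrees with $\theta'$ on all positive cells. These have total mass one for each $t$, so it agrees on all cells.

*Step 2: a linear description.* Let $i$ range over the nodes directly below $j$, and let $r_i$ be the joint type of $C_i$. Without changing the type law of $M$, we may suppose that each $A\in R_j$ has type
$$s_A\big((r_i)_{i:\,A\in S_i}\big),$$
where $s=(s_A)$ is a random tuple of maps carried by $F_j$. Indeed, for each $i$ and each possible value of $r_i$, let $F_j$ carry a fresh draw of $\mathrm{la}(C_i)$ from its conditional law given that value. The members of $R_j$ use the draw indexed by the actual $r_i$.

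For each $i$ and each context $\gamma$ of $C_i$, draw $\phi_i(\gamma)\in I_\gamma$ independently from $\mu_{i,\gamma}$, the law of $r_i$ given $I_\gamma$. Let $\lambda$ be the law of $(s,\phi)$. A context $\gamma$ of $C_j$ induces contexts $\gamma_i$ of the $C_i$. Let $h_\gamma(s,\phi)$ indicate that, for every $A\in R_j$, the type $s_A((\phi_i(\gamma_i))_i)$ maps $v_{\mathrm{pa}(A)}$ to $o_A$. Then
$$q_j(\gamma)=E_\lambda h_\gamma\cdot\prod_iq_i(\gamma_i).$$

The same formula holds for $M'$, with another law on the same finite set. By Step 1 and (F3), there is a law $\lambda'$ with $\|\lambda'-\lambda\|=O(\delta)$ and
$$q'_j(\gamma)=E_{\lambda'}h_\gamma\cdot\prod_iq'_i(\gamma_i).\tag{3}$$

If $\mathrm{pa}(C_i)=\emptyset$, each $I_\gamma$ is a single type, so $\phi_i$ has only one possible value. Group the other $\phi_i$ by the chains of Lemma 3(c). Adding trivial factors if needed, we get $\lambda=\lambda_0\otimes\lambda_1\otimes\cdots\otimes\lambda_\kappa$, where $\lambda_0$ is the law of $s$. Apply Lemma 4.

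*Step 3: the new mechanism.* Run each $C_i$ by the mechanism given by induction, and call its type $r''_i$. Its law $\mu''_{i,\gamma}$ given $I_\gamma$ is within $O(\delta^{1/\kappa})$ of $\mu_{i,\gamma}$. Let $F_j$ carry $(s,s',\lambda'_1,\dots,\lambda'_\kappa)$ and one independent uniform variable for each $i$.

For each vector $v$ of parent values we define substitute types $\tilde r_i(v)$. Let $\gamma_i$ consist of $v_{\mathrm{pa}(C_i)}$ and the outputs of $r''_i$ at $v$. Write chain $c$ as $i_1,i_2,\dots$ with $S_{i_1}\supseteq S_{i_2}\supseteq\cdots$. If $\gamma_{i_1},\dots,\gamma_{i_l}$ are all contexts, obtain $\tilde r_{i_l}$ from $r''_{i_l}$ and its uniform variable by a maximal coupling of $\mu''_{i_l,\gamma_{i_l}}$ with
$$\text{the }\lambda'_c\text{-law of }\phi_{i_l}(\gamma_{i_l})\text{ given }\phi_{i_m}(\gamma_{i_m})=\tilde r_{i_m}\text{ for all }m<l.\tag{4}$$
In all other cases put $\tilde r_i=r''_i$.

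Each $A\in R_j$ returns the value of the type $s'_A((\tilde r_i(v))_i)$ at $v_{\mathrm{pa}(A)}$. This is a legitimate equation. If $A\in S_{i_l}$, then $A\in S_{i_m}$ for all $m\le l$, so by Lemma 3(b) it has every parent needed to compute $\tilde r_{i_l}(v)$.

Fix a context of $C_j$. Condition on $s'$, on the $\lambda'_c$, and on $r''_i\in I_{\gamma_i}$ for all $i$. Then $(\tilde r_i)_i$ has the law of $(\phi_i(\gamma_i))_i$ under $\bigotimes_c\lambda'_c$. By Lemma 4 and (3), the context has probability $q'_j(\gamma)$.

Finally, $\lambda_c$ is a product law, so the expected distance between (4) and $\mu_{i_l,\gamma_{i_l}}$ is at most $2\,\mathrm{TV}(\lambda_c,\lambda'_c)$. Take a union bound over $i$ and $v$. Except with probability $O(\delta^{1/\kappa})$, we have $s'=s$ and $\tilde r_i(v)=r''_i$ for all $i$ and $v$. On that event $A$ has type $s_A((r''_i)_i)$. The law of $(s,(r''_i)_i)$ is within $O(\delta^{1/\kappa})$ of that of $(s,(r_i)_i)$, which completes the induction. ∎

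**Corollary 1.** *If $\kappa=\kappa(G)<\infty$, every problem on $G$ has $N(\varepsilon,\alpha)\le C\varepsilon^{-2\kappa}\log(1/\alpha)$.*

*Proof.* Let $\hat\theta$ be the empirical frequencies. Choose $\tilde\theta\in\Theta_\eta$ minimizing $\|\tilde\theta-\hat\theta\|$ to within $1/n$. Then $\|\tilde\theta-\theta\|\le2\|\hat\theta-\theta\|+1/n$. By Hoeffding's inequality this is at most $C\sqrt{\log(1/\alpha)/n}$ with probability $1-\alpha$. Take $\widehat U=U_Q(\tilde\theta)$ and apply Theorem 1. ∎

**Remark 1.** Theorem 1 controls the whole law of $r$, so the guarantee holds for all PoCs simultaneously. It also covers benefit functions, and ratios such as PN and PS whose denominators are positive observed probabilities.

### 3.3 Necessary sample sizes

The next proof uses the multiparty form of Hardy's inequality (Hardy, 1993; Cereceda, 2004). As in Fritz (2012), observed variables play the role of measurement settings.

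**Theorem 2.** *Let $k=\kappa(G)<\infty$. Some problem on $G$ has $N(\varepsilon,\alpha)\ge c\,\varepsilon^{-2k}\log(1/\alpha)$ for all small $\varepsilon$. If $G$ has a $k$-star whose sets $S_j$ are singletons, the problem can be taken with all variables binary, and the bound holds even on data with no zero cells.*

*Proof.* For $k=1$, apply (F1) to independent binary variables, with $Q=P(W=1)$ for some $W$ without observed parents. For $k\ge2$, take a $k$-star and $T=V$. By Definition 5, the sets $\mathrm{la}(W_j)$ are pairwise disjoint and do not contain $F_0$. Choose $F_j\in\mathrm{la}(W_j)$ and $X_j\in\mathrm{pa}(W_j)$.

*An inequality.* For $e,g\in\{0,1\}^k$ put
$$\ell(e,g)=\prod_je_j+\sum_j(1-e_j)\prod_{i\ne j}g_i-\prod_jg_j .$$
This is nonnegative, as one checks separately for $g=\mathbf 1$ and $g\ne\mathbf 1$. Also $\ell(e,\mathbf 0)=\prod_je_j$.

Suppose we prescribe, for each $j$, the value of exactly one of $e_j,g_j$. Then some zero of $\ell$ has these values. Filling the free entries with $0$ works except in three cases:

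- The result has $e=\mathbf 1$ or $g=\mathbf 1$. Take $e=g=\mathbf 1$.
- The prescribed values are $e_j=0$ and $g_i=1$ for $i\neq j$. Fill the free entries with $1$.
- The prescribed values are $g_j=0$ and $g_i=1$ for $i\ne j$. Take $e_j=1$ and the other $e_i=0$.

*Two models.* Fix $\beta=1/(4k)$ and $0<\rho\le1/2$. The latent $F_j$ carries a pair $(z_j,z'_j)$ equal to $(0,0)$, $(0,1)$, $(1,1)$ with probabilities $(1-\rho)/2$, $\rho/2$, $1/2$. The variable $W_j$ returns $z_j$ if $X_j$ is set to zero, and $z'_j$ otherwise.

Every member of $S_j$ reports the same bit $a_j$, so a variable in several $S_j$ reports several bits. All remaining variables are independent fair bits. If $X_j$ is nonzero, $a_j$ is a fair bit carried by $F_j$. If $X_j$ is zero, $a_j$ follows one of two modes, selected by $F_0$ for all $j$ at once.

- With probability $\beta$, the latent $F_0$ supplies a uniformly random zero $(e,g)$ of $\ell$. Then $a_j=e_j$ if $z_j=0$, and $a_j=g_j$ if $z_j=1$.
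- Otherwise, in model $M$, $a_j=\mathbf 1\{z_j=0,z_j'=1\}$. In model $M'$, $a_j=e_j^*\mathbf 1\{z_j=0\}$. Here $F_0$ draws $e^*$ with independent Bernoulli$(\rho)$ entries and replaces $\mathbf 1$ by $\mathbf 0$.

Without this last replacement the two models would have the same data. Hence $\|\theta-\theta'\|\le\rho^k$. Cells in which two copies of some $a_j$ disagree have probability zero. By the covering property of the zeros of $\ell$, all other cells have probability at least some $\eta$ that does not depend on $\rho$.

*The query.* Let $E$ be the event that, for some $j$, we have $W_j=a_j=0$ under the all-zero intervention and $W_j=1$ under the all-one intervention. Here $a_j$ is read from a fixed member of $S_j$. In $M$, $P(E)\le k\beta\rho/2=\rho/8$.

Now take any model with data $\theta'$. Write $z_j,a_j$ for the values under the all-zero intervention, and $z'_j$ for the value of $W_j$ under the all-one intervention. By (F2), $a_j$ is a function of the latents in $\mathrm{cp}(S_j)$. Let $u$ collect the latents outside $\bigcup_j\mathrm{la}(W_j)$. By Definition 5, the triples $(z_j,z'_j,a_j)$ are independent given $u$, and the pairs $(z_j,z'_j)$ are jointly independent of $u$.

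Put $e_j(u)=P(a_j=1\mid z_j=0,u)$ and $g_j(u)=P(a_j=1\mid z_j=1,u)$. Each term of $\ell(e(u),g(u))$ has an expectation of the form $P(a\mid z)$, which is determined by the data. So $\ell(e(u),g(u))$ has expectation zero, as it does in $M'$.

Since $\ell$ is multilinear, nonnegative at the vertices, and equal to $1$ at $(\mathbf 1,\mathbf 0)$,
$$\ell(e(u),g(u))\ge\prod_je_j(u)\,(1-g_j(u)).$$
The right side therefore vanishes almost surely. Each $g_j(u)$ has mean at most $\beta$. So with probability at least $3/4$ no $g_j(u)$ equals $1$, and then some $e_j(u)=0$. For such $u$ and $j$,
$$P(E\mid u)\ge P(z_j=0,z'_j=1)\ge P(z_j'=1)-P(z_j=1)=\rho/2 .$$

Thus $P(E)\ge3\rho/8$. For $Q=1-P(E)$ we obtain $U_Q(\theta)-U_Q(\theta')\ge\rho/4$. Take $\rho=9\varepsilon$ and apply (F1). ∎

Independent latents are known to produce nonconvex constraints (Branciard et al., 2010). At an active fork, we use such a constraint to force a hidden parity to be almost constant without revealing its value. The construction borrows additive secret sharing, and consistency checks in the style of multi-prover proofs (Ben-Or et al., 1988).

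**Theorem 3.** *If $\kappa(G)=\infty$, some problem on $G$ has $N(\varepsilon,\alpha)=\infty$ for all small $\varepsilon$. This holds even on data with no zero cells, and for a PoC that compares two interventions differing in one variable.*

*Proof.* Let $\{F_1,F_2\}$ be an active fork, with sets $J,K,Z$. Let $\Lambda$ be the set of latents containing $J$. Since neither $F_1$ nor $F_2$ contains $K$, there are $W_1\in K\setminus F_2$ and $W_2\in K\setminus F_1$. They have parents $p_1,p_2\notin\mathrm{cp}(J)$.

*Step 1: choosing a probe.* Some $D\in Z\cap K$ has an observed parent $X$. To see this, take a member of $Z$ with an observed parent. If it is not in $K$, then all members of $J$ have an observed parent. In that case let $D=W_1$ if $p_1$ is observed. If $p_1$ is latent, let $D$ be a member of $J$ outside $p_1$.

We next choose a variable $B$ and a latent $H\in\mathrm{la}(B)\setminus\mathrm{la}(D)$. If $D\in J$, take the $B\in Z$ and $H$ that caused $D$ to be added to $Z$. By symmetry assume $B\in F_1$. If $D\notin J$, assume by symmetry that $D\in F_1$, and take $B\in J$ and $H=F_2$.

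*Step 2: a path of data.* Take $T=V$, and let $m>|V|+|\mathcal L|$ be a power of two. Values are bit strings, and addition is modulo 2. Every latent $F$ carries a uniform *label* $c_F\in\{1,\dots,m\}$. In addition, $F_1$ carries $a\in\{0,1\}^m$ and $F_2$ carries $b\in\{0,1\}^m$. The value of a variable $W$ has the following fields.

- It lists the labels of its latent parents. Under an intervention $t$, we define the label $c_Y$ of an observed variable $Y$ as the first label field of $t_Y$.
- If $W\in F_1$, it gives the *$a$-answer* $a_{c_p}$ for every $p\in\mathrm{Pa}(W)$.
- If $W\in F_2$, it gives the *$b$-answer* $b_{c_p}$ for every $p\in\mathrm{Pa}(W)$.
- If $W\in J$, it gives $d=a+b$.
- If $W=D$, it gives an independent uniform string in $\{0,1\}^m$, the *pad*.

Finally, every bit is flipped independently with a small probability $\delta>0$. All cells then have probability at least some $\eta(\delta)>0$.

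For $\tau\in[0,1]$, let $b$ be uniform on the strings of even parity. Let $a$ be zero with probability $\tau$, and uniform of even parity otherwise. Call the resulting data $\theta^\tau$. They are affine in $\tau$.

Taking both $a$ and $b$ uniform of odd parity also gives the data $\theta^0$. In both cases $d$ is uniform of even parity and independent of $a$. Given $d$ and the labels, the answers involve fewer than $m$ coordinates of $a$, and any such coordinates are uniform.

*Step 3: extracting a parity.* Take any model with data $\theta^\tau$. Write $\xi\approx\xi'$ if $P(\xi\ne\xi')=O(\delta)$, with constants depending only on $G$. Any relation among the fields that holds surely in Step 2, under a single intervention and before the flips, holds here except with probability $O(\delta)$. In this step we use only interventions that set the observed members of $\mathrm{cp}(J)$ to zero.

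All children of a latent $F$ report its label, and no other latent contains $F$. By (F2), under each intervention $c_F$ is $\approx$ a nearly uniform function of $F$ alone.

All members of $J$ report $d$, $c_{F_1}$, $c_{F_2}$, the $a$-answer for $F_2$, and the $b$-answer for $F_1$. By (F2), these five fields are $\approx$ functions of $\Lambda$. The functions can be taken to be the same for all our interventions. Indeed, we can change the variables outside $\mathrm{cp}(J)$ one at a time, and each change leaves some member of $J$ unaffected.

Let $f$ be the function of $\Lambda$ that gives the $a$-answer for $F_2$. If $W\in F_1\setminus F_2$ and $c_p=c_{F_2}=i$, the answer of $W$ for $p$ must equal $f$. By averaging, we can freeze $F_2$ at a value with label $i$ so that all these finitely many relations fail with probability $O(\delta)$. Let $\hat a_i$ be $f$ with $F_2$ so frozen. Since $W$ does not depend on $F_2$,
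$$\text{the $a$-answer of $W$ for $p$}\ \approx\ \hat a_{c_p}\qquad\text{for all }p\in\mathrm{Pa}(W).\tag{5}$$
Symmetrically we obtain $\hat b$, which satisfies the analogue of (5) for $W\in F_2\setminus F_1$. Both strings are functions of $\Lambda$.

Fix $i$, and give label $i$ to all observed variables outside $\mathrm{cp}(J)$. Up to $O(\delta)$, the event $\{c_{p_1}=c_{p_2}=i\}$ has probability at least $m^{-2}$ and is independent of $\Lambda$. On this event the answers of $W_1$ and $W_2$ sum to $d_i$. The answer of $W_1$ also equals $f$ if $c_{F_2}=i$. By (5) and independence,
$$\hat a+\hat b\approx d,\qquad f\approx\hat a_{c_{F_2}}.\tag{6}$$

Let $W\in K\setminus F_2$, and let $p$ be a parent of $W$ outside $\mathrm{cp}(J)$. Under the same intervention, (5) shows that $\hat a_i$ is $\approx$ a function of $\mathrm{la}(W)$. If $p$ is latent, we freeze it at a suitable value with label $i$, which does not affect $\hat a_i$.

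By (F2), $\hat a$ is therefore $\approx$ a function of the latents containing $K\cap F_1$. Likewise $\hat b$ is $\approx$ a function of the latents containing $K\cap F_2$. These two families are disjoint, because $\{F_1,F_2\}$ is a fork. By (6), the parities of $\hat a$ and $\hat b$ are $\approx$ equal. One more use of (F2) gives
$$\textstyle\sum_i\hat a_i\approx\sigma\qquad\text{for a constant }\sigma\in\{0,1\}.\tag{7}$$

Next, (5) and its analogue for $b$ extend to $Z\cap J$, in the order in which $Z$ was built. Suppose $A$ was added because it lacks a latent $p$ of an earlier variable $W$, say $W\in F_1$. When $c_{p'}=c_p$, the $a$-answer of $A$ for $p'$ must equal that of $W$ for $p$. The latent $p$ is independent of $\hat a$ and of the value of $A$, and its label is nearly uniform. This gives (5) for $A$. The $b$-answers follow from (6), since the two answers of $A$ for $p'$ must sum to $d_{c_{p'}}$.

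In either case of Step 1 we now have two conclusions. The $a$-answer of $B$ for $H$ is $\approx\hat a_{c_H}$, by (5) or (6). And $\hat a\approx\tilde a$ for some function $\tilde a$ of $\mathrm{la}(D)$.

*Step 4: the jump.* Let $x$ be the sum of the two pads of $D$ under the all-zero intervention and under one that differs from it only in $X$. Let $Q$ be the probability that $x$ has odd parity and that $x_{c_H}$ equals the $a$-answer of $B$ for $H$. The label and the answer are read from $B$ under the all-zero intervention.

Suppose $\sigma=0$. By (7), an odd $x$ differs from $\tilde a$ in some coordinate, except with probability $O(\delta)$. The pair $(x,\tilde a)$ is independent of $H$. Hence $Q\le1-1/m+O(\delta)$.

Suppose $\sigma=1$. Take a fresh uniform string $\pi$. Replace the pad by $\pi$ when $X$ is zero, and by $\pi+\tilde a$ otherwise. Under each intervention the pad is still uniform and independent of the other fields, so the data are unchanged. In the new model $x=\tilde a$ and $Q\ge1-O(\delta)$.

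Fix $\delta$ small enough. Then, for every $\tau$,
$$U_Q(\theta^\tau)\le1-\tfrac{3}{4m}\qquad\text{or}\qquad U_Q(\theta^\tau)\ge1-\tfrac1{4m}.$$
The second case holds at $\tau=0$, by the same change of pad in the odd model of Step 2. At $\tau=1$ all $a$-answers are $\approx0$. By (5) for $W_1$ and $p_1$, every compatible model then has $\hat a\approx0$, so $\sigma=0$ and the first case holds.

Bisection gives arbitrarily close $\tau,\tau'$ whose bounds differ by at least $1/(2m)$. By (F1), $N(\varepsilon,\alpha)=\infty$ for $\varepsilon<1/(4m)$. ∎

Combining Corollary 1 with Theorems 2 and 3 gives the classification.

**Corollary 2.** *All problems on $G$ have finite sample sizes if and only if $G$ has no active fork. In that case every problem has $N(\varepsilon,\alpha)=O(\varepsilon^{-2\kappa(G)}\log(1/\alpha))$, and some problem attains this order.*

**Remark 2.** The index is computable in polynomial time. Forks are checked pair by pair. The smallest inert family containing two given latents, if there is one, is found by repeatedly adding the parents that the definition forces. This gives $G'$, and Lemma 3 gives its forest. The proof of Theorem 1 uses only the number of chains needed in Lemma 3(c), taken to be at least one. By Theorem 2 the largest such number must equal $\kappa(G)$, and it is computed by bipartite matching.

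**Corollary 3.** *Suppose that every latent has at most two children.*

1. *$\kappa(G)=\infty$ exactly when there is a path $W\leftrightarrow A\leftrightarrow W'$ in which each of $W,W'$ has a parent, observed or latent, that $A$ lacks, and one of the three variables has an observed parent.*
2. *Otherwise $\kappa(G)=2$ if there is a path $W\leftrightarrow A\leftrightarrow A'\leftrightarrow W'$ on four variables in which $W$ and $W'$ have observed parents, and $\kappa(G)=1$ if there is none.*

*Proof.* The latents $\{W,A\}$ and $\{A,W'\}$ form a fork exactly when $K=\{W,A,W'\}$. Then either $A\in Z$, or the extra parents of $W$ and $W'$ are observed. This gives part 1.

The sets of a star are incomparable, so they must be the two singletons of $F_0=\{A,A'\}$. This yields the path in part 2. Conversely, given that path, part 1 forces $\mathrm{Pa}(W)\subseteq\mathrm{Pa}(A)$ and $\mathrm{Pa}(W')\subseteq\mathrm{Pa}(A')$. These inclusions give a 2-star. ∎

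## 4 Examples

### 4.1 PNS with a side effect

Let $X$ be a binary treatment, $Y$ a binary outcome and $W$ a binary side effect. The diagram has arrows $X\to Y$ and $X\to W$, and two independent confounders $Y\leftrightarrow X\leftrightarrow W$. We have an observational study and a randomized trial. Together they determine the law of $(X,Y_x,W_x)$ for $x=0,1$.

Let the confounders carry a Bernoulli$(p)$ bit $y$ and a fair bit $w$. For a constant $\sigma\in\{0,1\}$ put, modulo 2,
$$X=y+w,\qquad Y_x=y+\sigma x,\qquad W_x=w+\sigma x.$$
Flip each of the three variables independently with probability $0.01$, using the same flip for both values of $x$. Let $\theta^p$ be the data when $\sigma=0$. Its cells are bounded away from zero uniformly in $p$.

In any model with data $\theta^p$, we have $P(X\ne Y_x+W_x)\le0.03$ for each $x$. So the independent bits $Y_0+Y_1$ and $W_0+W_1$ differ with probability at most $0.06$. By (F2), $Y_0+Y_1$ is constant except with probability at most $0.06$. Since $Y_0$ and $Y_1$ have the same law, $\mathrm{PNS}=\frac12P(Y_0\ne Y_1)$. Therefore
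$$\mathrm{PNS}\in[0,\,0.03]\cup[0.47,\,0.5].$$

At $p=1/2$, the model with $\sigma=1$ has the same data and has $\mathrm{PNS}=1/2$. At $p=0$, every compatible model has $\mathrm{PNS}\le P(Y_1=1)=0.01$. The sharp upper bound thus jumps by at least $0.44$ somewhere along this path. No experimental and observational sample sizes guarantee a margin of error below $0.22$.

For comparison, Cheng et al. (2026) obtain 1921 samples of each kind for a margin of $0.05$ on the Tian–Pearl bounds. Those bounds remain valid here, but they do not use the diagram.

### 4.2 Every index occurs

Let one latent confound $A_1,\dots,A_k$, where $k\ge2$. Add edges $A_j\leftrightarrow W_j$, and let a randomized treatment $X$ point to all $2k$ variables. There is no fork, and $\kappa=k$. Only $X$ has children, so the data in Theorem 2 are those of an ordinary trial. A trial with binary variables and strictly positive cells can therefore require order $\varepsilon^{-2k}$ subjects.

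Some familiar diagrams are listed below.

| Diagram | $\kappa$ | Worst-case sample size |
|---|---|---|
| No two latents share a child (for example, instrumental variable and front door) | 1 | $\varepsilon^{-2}$ |
| M-bias: $X\leftrightarrow Z\leftrightarrow Y$, $X\to Y$ | 1 | $\varepsilon^{-2}$ |
| Bidirected path on four variables, all affected by one treatment | 2 | $\varepsilon^{-4}$ |
| M-bias with $Z\to X$ and $Z\to Y$ added | $\infty$ | none is finite |
| Napkin: $W\to Z\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$ | $\infty$ | none is finite |

## 5 Discussion

A finite minimum of linear terms, divided by a probability bounded away from zero, is Lipschitz. So every diagram with $\kappa(G)\ge2$ has sharp bounds outside the class treated by Cheng et al. (2026). For those bounds no estimator can restore the $\varepsilon^{-2}$ law.

The classification is a worst case over queries, state spaces and designs. A particular query can be easier, for example when it is identified. Theorem 1 holds for every $T$, including purely observational data. The general lower bounds use $T=V$, and for multivalued variables this design records the natural values of manipulated variables. We have not classified diagrams for observational data alone, or for multivalued experiments that omit these values. The constructions in Sections 4.1 and 4.2 use only ordinary data.

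We have not optimized the constants, and the estimator of Corollary 1 may be expensive to compute. An infinite index also does not prevent valid conservative inference. Merging all connected latents gives a diagram of index one, whose bounds are valid and can be estimated at the usual rate. What it prevents is a guarantee, made before sampling, of coming close to the sharp bound.

## 6 Conclusion

We determined the worst-case sample size for sharp bounds on probabilities of causation in every causal diagram with discrete observed variables. It is infinite exactly when the diagram has an active fork. Otherwise it has order $\varepsilon^{-2\kappa(G)}\log(1/\alpha)$, where $\kappa(G)$ is the size of the largest star, or one if there is no star. Both patterns can be checked from the diagram before any data are collected.
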